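# Regression Fixed Point Clusters: Consistency, its Converse and the Size of Spurious Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Least Squares-Fixed Point Cluster is a part of a regression dataset that is reproduced when a hyperplane and a scale are fitted to it and all points with small residuals are selected. Hennig (2000) proved that such a cluster of a distribution is an almost sure limit of sample clusters, under a contraction condition and three regularity conditions. Here this conclusion is obtained for every distribution and every strict local maximum of an explicit objective function, with an exponential bound. For smooth models a converse is proved: at a nondegenerate fixed point that is not a local maximum, consistency fails even in probability, although nearby sample clusters occur infinitely often. For normal mixtures with $p$ covariates, the largest sample cluster away from all theoretical ones almost surely has $(1+o(1))(p+1)\log n/I(c)$ points, where $I(c)$ is an explicit function of the tuning constant. These results determine the limit set of the sample clusters for almost all normal mixtures.

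## 1 Introduction

A group of observations may be called a cluster if a model fitted to the group accepts its members and rejects everything else. Fixed Point Cluster (FPC) analysis turns this into a definition. In linear regression, a subset of the data is fitted by least squares (LS), and a point is accepted if its squared residual is at most $c$ times the estimated error variance. The subset is an LS-FPC if the accepted points are precisely its members. The same operation can be applied to a distribution $P$, and the question is which LS-FPCs of $P$ are recovered from a sample.

Theorem 5.3 of Hennig (2000) gives a sufficient condition; see also Hennig (2003). It requires the refitting map of $P$ to contract towards the fixed point, and it restricts moments, atoms and collinearity. It does not decide what happens at the other fixed points, which already occur in mixtures of two normals. Nor does it say which of the many sample clusters are the consistent ones. The present paper strengthens it in three ways.

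1. The regularity conditions are removed, and contraction is weakened to strict local maximality of an objective function (Theorem 3.1).
2. At nondegenerate fixed points of smooth models, this condition is also necessary, even for consistency in probability (Theorem 3.5).
3. For normal mixtures, *all* sample clusters above a size of order $\log n$ approach the theoretical ones. The sharp constant in this threshold is determined (Theorem 4.1).

The closest later work concerns the iterated one-step Huber-skip estimator, which is the same iteration up to the normalization of the scale. Johansen and Nielsen (2013), Jiao and Nielsen (2017) and Jiao (2026) obtain tightness and stochastic expansions around the true parameter of a single regression model, where the linearized iteration has spectral radius below one. Müller and Garlipp (2005) prove consistency for local maxima of smooth redescending criteria whose scale is not estimated from the cluster.

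For smooth criteria, nondegenerate stationary points of every index have empirical counterparts (Mei, Bai and Montanari 2018). Theorem 3.5 shows that this fails for LS-FPCs. Other discrepancies between nonsmooth empirical criteria and their expectations are studied by Hall, Minnotte and Zhang (2004) and Wang, Díaz and Jiang (2026). Theorem 4.1 is a law of the type of Erdős and Rényi (1970).

Section 2 introduces the objective function. Section 3 treats consistency and its converse, and Section 4 treats normal mixtures. Section 5 concludes, and the proofs are collected in Section 6.

Throughout, $z=(x,y)$ with $x\in\mathbb R^p\times\{1\}$ and $y\in\mathbb R$, so that the Euclidean norm satisfies $\|x\|\ge1$. The observations $z_1,z_2,\dots$ are i.i.d. with law $P$, the empirical distribution of the first $n$ is $P_n$, and $Pf=\int f\,dP$. A prime denotes transposition. The tuning constant $c>1$ is fixed, and
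$$q=p+1,\qquad d=p+2,\qquad a=2/(c-1).$$
The letters $C,K,\kappa$ denote positive constants that do not depend on $n$ and may change between occurrences.

## 2 Fixed Point Clusters and local maxima

### 2.1 Definition for datasets and distributions

It is convenient to replace the variance $\sigma^2$ by the half-width $t=\sqrt{c\sigma^2}$. For $\theta=(\beta,t)\in\Theta:=\mathbb R^q\times(0,\infty)$ let
$$\xi_\theta(z)=(y-x'\beta)/t,\qquad w_\theta=1[\,|\xi_\theta|\le1\,].$$
The set $\{w_\theta=1\}$ is the *strip* of $\theta$.

**Definition 2.1** (Hennig 2000). Suppose that the strip of $\theta$ contains $m>q$ of the first $n$ observations, and that their covariates have rank $q$. Let $\hat\beta$ be their LS estimator, with residual sum of squares RSS, and put
$$f_n(\theta)=\Big(\hat\beta,\sqrt{c\,\mathrm{RSS}/(m-q)}\Big).$$
If $b\mapsto Pw_\theta(y-x'b)^2$ has a unique minimizer $\tilde\beta$, put
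$$f_P(\theta)=\Big(\tilde\beta,\sqrt{c\,Pw_\theta(y-x'\tilde\beta)^2/Pw_\theta}\Big).$$
The sets of fixed points of $f_n$ and $f_P$ in $\Theta$ are denoted by $\mathcal F_n$ and $\mathcal F_P$. Their elements are the **LS-FPCs** of the sample and of $P$. The *size* of $\theta\in\mathcal F_n$ is $m$.

Exact fits, with $t=0$, are left aside as in Hennig's theorem. Call $\theta_0$ *strongly estimable* if $\operatorname{dist}(\theta_0,\mathcal F_n)\to0$ almost surely, and *weakly estimable* if this holds in probability.

Hennig's Theorem 5.3 states that $\theta_0\in\mathcal F_P$ is strongly estimable under the following assumptions. They refer to a closed ball around $\theta_0$ in the coordinates $(\beta,\sigma^2)$, and to the union $\mathcal V$ of its strips.

- (H1) The boundary of each of these strips has probability zero.
- (H2) $P(\mathcal V\cap\{x'b=0\})=0$ for all $b\ne0$.
- (H3) $P\|z\|^21_{\mathcal V}<\infty$.
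- (H4) On the ball, $f_P$ multiplies the distance to $\theta_0$ by at most a constant $\alpha<1$.

### 2.2 An objective function

Define the continuous functions
$$L_P(\theta)=t^{-a}P(1-\xi_\theta^2)_+,\qquad L_n(\theta)=t^{-a}\Big(P_n(1-\xi_\theta^2)_+-\frac qn\Big).$$
The term $q/n$ accounts exactly for the divisor $m-q$ in Definition 2.1. Call $U$ *admissible* if it is nonempty and open, with compact closure in $\Theta$. Its *depth* for a function $L$ is
$$\operatorname{dep}(L,U)=\max_{\bar U}L-\max_{\partial U}L .$$

**Lemma 2.2 (Maxima are fixed points).** *Let $P$ and the data be arbitrary.*

*(a) If $U$ is admissible and $\operatorname{dep}(L_n,U)>0$, then every maximizer of $L_n$ over $\bar U$ belongs to $\mathcal F_n\cap U$. The same holds for $L_P$ and $\mathcal F_P$.*

*(b) If the iterates of $f_P$ converge to $\theta_0$ from every point of a neighborhood of $\theta_0$, then $\theta_0$ is a strict local maximum of $L_P$. In particular, (H4) implies this.*

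For fixed $t$, maximizing $L_n$ means minimizing Huber's skipped loss, and the quadratic minorant used in the proof is familiar from mean shift (Fashing and Tomasi 2005). Weighting a bounded kernel by a power of the scale resembles the criterion of Fujisawa and Eguchi (2008). Hennig's convergence proof for the fixed point algorithm uses a function of subsets that behaves like $m^{1-c}\hat\sigma^2$, and $L_n^{1-c}$ is an analogue of it on the parameter space.

## 3 Consistency of LS-Fixed Point Clusters

The first theorem makes no assumption on $P$.

**Theorem 3.1 (Consistency).** *Every strict local maximum of $L_P$ belongs to $\mathcal F_P$ and is strongly estimable.*

*More generally, let $U$ be admissible, let $t_U$ be the smallest value of $t$ on $\bar U$, and suppose that $\delta:=t_U^a\operatorname{dep}(L_P,U)>0$. There is a universal constant $K$ such that*
$$\Pr(\mathcal F_n\cap U=\emptyset)\le e^{-n\delta^2/8}\qquad\text{for } n\ge K(p+2)/\delta^2. \tag{3.1}$$
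*Almost surely, the maximizers of $L_n$ over $\bar U$ belong to $\mathcal F_n$ for all large $n$, and their accumulation points maximize $L_P$ over $\bar U$.*

By Lemma 2.2(b), Hennig's theorem therefore remains true without (H1)–(H3). The next examples show what is gained.

**Example 3.2.** Let $c>3$, and let $k=k(c)$ be the unique positive solution of
$$1-k=\frac{2\sqrt{ck}\,\varphi(\sqrt{ck})}{2\Phi(\sqrt{ck})-1}, \tag{3.2}$$
where $\varphi$ and $\Phi$ are the standard normal density and distribution function (Hennig 2000, Theorem 6.1). Let $y-x'\beta_1$ be $\mathcal N(0,\sigma_1^2)$ with $\sigma_1>0$, independent of $x$. Assume only that $P\{x'b=0\}<1$ for $b\neq0$.

Strict unimodality gives $L_P(\beta,t)<L_P(\beta_1,t)$ for $\beta\ne\beta_1$. Since $0<a<1$, the function $L_P(\beta_1,\cdot)$ vanishes at $0$ and $\infty$. Its only stationary point is $\sqrt{ck}\,\sigma_1$. Thus $(\beta_1,\sqrt{ck}\,\sigma_1)$ is strongly estimable. This covers dummy covariates, which violate (H2), and Cauchy covariates, which violate (H3).

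Under a contamination $(1-\epsilon)P+\epsilon P^*$, an admissible set $U$ has depth at least
$$(1-\epsilon)\operatorname{dep}(L_P,U)-\epsilon\,t_U^{-a}\sup_{\theta\in\partial U}P^*w_\theta .$$
So the second part of Theorem 3.1 also applies to arbitrary overlapping contamination, provided the overlap is small.

**Example 3.3.** Let $p=0$ and $c>3$. Choose a bounded function $\omega$ on $[0,2]$ with $\omega(s)=(s-1)^2$ for $s\ge\frac12$ and $\int_0^1\omega(s)\,ds=\int_0^1s^2\omega(s)\,ds=0$. For small $\epsilon>0$, let $P$ have density proportional to $|y|^{a-1}-\epsilon\omega(|y|)$ on $[-2,2]$. For $t$ near $1$,
$$L_P(0,1)-L_P(0,t)=Ct^{-a}\int_1^t(1-s^2/t^2)(s-1)^2\,ds\asymp(t-1)^4 .$$
Moreover $\partial_\beta L_P(0,t)=0$, and $\partial_\beta^2L_P(0,1)$ is a positive multiple of $1-1/a<0$. Hence $(0,1)$ is a strict local maximum and is strongly estimable. But $f_P(0,t)=(0,t+O(|t-1|^3))$, so (H4) fails in every norm.

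For the converse, consider the following smoothness assumption.

**(S)** The law $G$ of $x$ satisfies $G\|x\|^3<\infty$, and $Gxx'$ is invertible. Given $x$, the response has a density $g(y|x)$ that is uniformly bounded, strictly positive and continuous in $y$.

Given the conditions on $G$, (S) holds for all finite mixtures of regressions with nondegenerate normal errors, even if the covariate distributions differ between components. For $\theta_0=(\beta_0,t_0)\in\mathcal F_P$, define a finite measure $\mu$ on $\mathbb R^d$ by
$$\int\phi\,d\mu=\sum_\pm\int\phi(\pm x,1)\,g(x'\beta_0\pm t_0\,|\,x)\,G(dx),$$
and put
$$A=t_0^{-1}\operatorname{diag}(Pw_{\theta_0}xx',\ aPw_{\theta_0}),\qquad B=\int vv'\,\mu(dv),\qquad H=B-A .$$

**Lemma 3.4 (Derivatives).** *Under (S), $f_P$ is continuously differentiable near $\theta_0$, with $df_P(\theta_0)=A^{-1}B$. The Hessian of $L_P$ at $\theta_0$ is $2t_0^{-a-1}H$.*

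Since $A$ is positive definite, the eigenvalues of $df_P(\theta_0)$ are real and nonnegative. Call $\theta_0$ *nondegenerate* if none equals $1$, that is, if $H$ is invertible. A nondegenerate point is *attractive* if all eigenvalues are below $1$, and *repulsive* otherwise. Thus saddle points count as repulsive.

**Theorem 3.5 (Converse).** *Assume (S), and let $\theta_0\in\mathcal F_P$ be nondegenerate. The following are equivalent:*

1. *$\theta_0$ is attractive.*
2. *$\theta_0$ is a strict local maximum of $L_P$.*
3. *$\theta_0$ is strongly estimable.*
4. *$\theta_0$ is weakly estimable.*

*If $\theta_0$ is repulsive, there are a ball $U$ around $\theta_0$ and $\kappa>0$ such that, for all large $n$,*
$$\Pr(\mathcal F_n\cap U=\emptyset)\ge\kappa,\qquad \Pr\big(\operatorname{dist}(\theta_0,\mathcal F_n)\le2n^{-1/2}\big)\ge\kappa. \tag{3.3}$$
*Almost surely, each of these two events occurs for infinitely many $n$.*

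Hennig (2000, Examples 6.6 and 6.7) finds repulsive fixed points numerically and argues that the algorithm will rarely stop near them. The first inequality in (3.3) concerns existence, and so it applies even to an exhaustive search over all subsets. The second shows that sample clusters near such points never die out.

## 4 LS-Fixed Point Clusters of normal mixtures

So far the statements are local. Samples also have spurious LS-FPCs, formed by a few points that happen to lie near a hyperplane. These escape the compact parameter sets of Corollary 5.2 in Hennig (2000). The next theorem determines their maximal size.

Call $P$ a *normal mixture* if $(x_1,\dots,x_p,y)$ has a finite mixture of nonsingular normal distributions. With $k$ from (3.2), put
$$I(c)=\tfrac12(c-1)k+\log(1-k).$$

**Theorem 4.1 (Size of spurious clusters).** *Let $c>3$ and let $P$ be a normal mixture. Then $I(c)>0$ and $\mathcal F_P$ is compact. Let $W\supset\mathcal F_P$ be admissible, and let $s_n$ be the largest size of an element of $\mathcal F_n\setminus W$ (zero if there is none). Then*
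$$\frac{s_n}{\log n}\longrightarrow\frac{p+1}{I(c)}\qquad\text{almost surely.}$$

The limit does not depend on the mixture. It is about $4.3(p+1)$ for $c=6.635$ and $2.3(p+1)$ for $c=10$.

**Corollary 4.2 (Limit set).** *Fix $c>3$ and the number of components. For Lebesgue-almost all weights, means and covariance matrices, $\mathcal F_P$ is finite and all its points are nondegenerate. For such a mixture, fix $b>(p+1)/I(c)$, and let $\mathcal F_n^*$ consist of the elements of $\mathcal F_n$ of size at least $b\log n$. Almost surely:*

*(a) Every neighborhood of $\mathcal F_P$ contains $\mathcal F_n^*$ for all large $n$.*

*(b) Every $\theta_0\in\mathcal F_P$ satisfies $\liminf_n\operatorname{dist}(\theta_0,\mathcal F_n^*)=0$.*

*(c) For $\theta_0\in\mathcal F_P$, $\operatorname{dist}(\theta_0,\mathcal F_n^*)\to0$ if and only if $\theta_0$ is attractive.*

*For $b<(p+1)/I(c)$, statement (a) almost surely fails.*

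## 5 Conclusion

Strict local maximality of $L_P$ suffices for consistency under any distribution, and it is necessary at nondegenerate fixed points of smooth models. For almost all normal mixtures this gives a classification. Attractive fixed points are eventually always represented in the sample, repulsive ones appear and disappear forever, and all other sample clusters have at most logarithmic size.

Necessity is not claimed at degenerate fixed points, and the limiting values of the probabilities in (3.3) are not determined here.

## 6 Proofs

### 6.1 Proof of Lemma 2.2

Fix $\theta=(\beta,t)$. For $L=L_P$ put $M=Pw_\theta$ and $S(b)=Pw_\theta(y-x'b)^2\in[0,\infty]$. For $L=L_n$ put $M=(m-q)/n$, and use $P_n$ in the definition of $S$. In both cases
$$\ell_\theta(b,s):=s^{-a}\big(M-S(b)/s^2\big)\le L(b,s),\qquad \ell_\theta(\theta)=L(\theta). \tag{6.1}$$
Since $a+2=ac$,
$$\partial_s\ell_\theta(b,s)=as^{-a-3}\big(cS(b)-Ms^2\big). \tag{6.2}$$

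(a) Let $\theta$ be a maximizer. Then $\theta\in U$, and $\theta$ is a local maximum of $\ell_\theta$. Since $\ell_\theta<\ell_\theta(\theta)$ on $\partial U$, the function $\ell_\theta$ is not constant on any half-line in $\Theta$ starting at $\theta$.

It follows that there is no $b\ne0$ with $x'b=0$ almost everywhere on the strip, with respect to $P$ or $P_n$ as appropriate. Hence $S$ is a strictly convex quadratic on the affine set where it is finite, and its local minimizer $\beta$ is its unique minimizer.

It also follows that $M>0$. Otherwise we would be in the sample case with $m=q$, where $S(\beta)=0$ and $\ell_\theta(\beta,\cdot)$ is constant. Now (6.2) gives $t^2=cS(\beta)/M$, so $\theta$ is a fixed point.

(b) If $f_P(\theta)\in\Theta$, then by (6.2) it is the unique maximizer of $\ell_\theta$. By (6.1), $L_P(f_P(\theta))>L_P(\theta)$ unless $f_P(\theta)=\theta$. If the iterates from $\theta\ne\theta_0$ converge to $\theta_0$, continuity therefore gives $L_P(\theta)<L_P(\theta_0)$. ∎

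### 6.2 Two known results

**Proposition 6.1** (van der Vaart and Wellner 1996, Theorems 2.4.3, 2.6.7 and 2.14.1). *Let $\mathcal H$ be a suitably measurable VC-subgraph class with index $V$ and envelope $F$, and let $z_i$ be i.i.d. with law $Q$. Then, with a universal $C$,*
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{i\le n}(h(z_i)-Qh)\Big|\le C\sqrt{VnQF^2}.$$
*If $QF<\infty$, the supremum is almost surely $o(n)$.*

Each class used below is indexed in a Borel way by a Euclidean parameter. Its subgraphs are described by a bounded number of polynomial inequalities of bounded degree. So the proposition applies.

**Proposition 6.2** (consequence of the local limit theorem of Stone 1965). *Let $X_i\in\mathbb R^d$ be bounded and i.i.d., with characteristic function of modulus less than $1$ outside the origin. For all $\epsilon,K>0$,*
$$\liminf_{n\to\infty}\ n^{d/2}\inf_{\|b\|\le K\sqrt n}\Pr\Big(\Big\|\sum_{i\le n}(X_i-\mathbb EX_i)-b\Big\|\le\epsilon\Big)>0 .$$

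### 6.3 Proof of Theorem 3.1

Let $D_n=\sup_\theta|P_nw_\theta-Pw_\theta|$. Since $(1-\xi^2)_+=\int_0^11[\xi^2\le s]\,ds$,
$$\sup_{\bar U}|L_n-L_P|\le t_U^{-a}(D_n+q/n).$$
A strip is the difference of two nested half-spaces of $\mathbb R^q$. By Proposition 6.1, $D_n\to0$ almost surely and $\mathbb ED_n\le C\sqrt{d/n}$ with universal $C$.

As $\delta\le1$, we have $\mathbb ED_n+q/n\le\delta/4$ for $n\ge Kd/\delta^2$. The bounded differences inequality gives $D_n<\mathbb ED_n+\delta/4$ with probability at least $1-e^{-n\delta^2/8}$. On this event $\operatorname{dep}(L_n,U)>0$, and Lemma 2.2(a) proves (3.1).

The almost sure statements follow from Lemma 2.2(a) and the uniform convergence of $L_n$ to $L_P$ on $\bar U$. For a strict local maximum, take $U$ to be a small ball around it. ∎

### 6.4 Proof of Lemma 3.4

Put
$$h_\theta(z)=\Big(x\xi_\theta,\ \frac{c\xi_\theta^2-1}{c-1}\Big),\qquad\psi_\theta=w_\theta h_\theta,\qquad\Psi(\theta)=P\psi_\theta .$$
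Then $\|\psi_\theta\|\le C\|x\|$, and differentiation under the integral gives $\nabla L_P=2t^{-a-1}\Psi$. The function
$$(\theta,\vartheta)\mapsto Pw_\theta h_\vartheta=\int\!\!\int_{x'\beta-t}^{x'\beta+t}h_\vartheta(x,y)\,g(y|x)\,dy\,G(dx)$$
is continuously differentiable, because the derivatives of the inner integral are continuous and locally bounded by $C\|x\|^3$. It vanishes if and only if $\vartheta=f_P(\theta)$.

At $(\theta_0,\theta_0)$ its derivative in $\theta$ is $B$, because $h_{\theta_0}(x,x'\beta_0\pm t_0)=(\pm x,1)$. Its derivative in $\vartheta$ is $-A$, because $Pw_{\theta_0}x\xi_{\theta_0}=0$ and $cPw_{\theta_0}\xi_{\theta_0}^2=Pw_{\theta_0}$. Thus $d\Psi(\theta_0)=H$, and the implicit function theorem gives $df_P(\theta_0)=A^{-1}B$. ∎

### 6.5 Preparations for the proof of Theorem 3.5

Assume (S), let $\theta_0$ be nondegenerate, and put $\lambda_0=\min_{\|u\|=1}\|Hu\|>0$. Define
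$$F_n(\theta)=\sum_{i\le n}\psi_\theta(z_i)+\Big(0,\frac q{c-1}\Big).$$
Every element of $\mathcal F_n$ is a zero of $F_n$. The sample minorant in (6.1) has gradient $2t^{-a-1}F_n(\theta)/n$ at $\theta$.

The function $F_n$ jumps when an observation enters the strip. The plan is to prescribe finitely many observations near the edge of a strip so that $F_n$ jumps over zero, and then to show that this pattern occurs with probability bounded away from zero.

Let $T_R(s)=\max(-R,\min(s,R))$ and
$$M_R(u)=Hu-\int T_R(v'u)\,v\,\mu(dv),\qquad u\in\mathbb R^d .$$
The functions $M_R$ have a common Lipschitz constant $C_\mu$, and $M_R(u)\to-Au$ locally uniformly as $R\to\infty$.

An *$R$-configuration* consists of a vector $b\in\mathbb R^d$ and a finite, possibly empty, list of pairs $(v_j,\tau_j)\in\operatorname{supp}\mu\times(-R,R)$, $j\le J$. Repetitions are allowed. A vector $e\in\{0,1\}^J$ is *compatible* with $u$ if $e_j=1$ whenever $\tau_j<v_j'u$, and $e_j=0$ whenever $\tau_j>v_j'u$. Put
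$$\Gamma(u)=\Big\{b+\sum_je_jv_j+M_R(u):\ e\text{ compatible with }u\Big\}.$$

**Proposition 6.3.** *If $\theta_0$ is repulsive, there is $\eta>0$ such that, for arbitrarily large $R$, some $R$-configuration satisfies*
$$\|V\|\ge\eta(1+\|u\|)\qquad\text{for all }u\in\mathbb R^d,\ V\in\Gamma(u).$$

**Proof.** *Step 1: finitely many directions.* By approximation in $L^2(\mu)$, choose a map $v\mapsto\bar v$ with finitely many values in $\operatorname{supp}\mu$ such that $\int\|v-\bar v\|(\|v\|+\|\bar v\|)\,d\mu\le\lambda_0/2$. Let $\nu$ be the image of $\mu$, with atoms $\bar v_1,\dots,\bar v_r$ of masses $\nu_j>0$. For every 1-Lipschitz function $T$ with $T(0)=0$,
$$\Big\|\int T(v'u)\,v\,(\nu-\mu)(dv)\Big\|\le\lambda_0\|u\|/2. \tag{6.3}$$
In particular, $\bar H=\sum_j\nu_j\bar v_j\bar v_j'-A$ is within $\lambda_0/2$ of $H$ in operator norm. Like $H$, it is invertible and has a positive eigenvalue.

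*Step 2: a path of invertible maps.* For $\alpha\in[0,1]^r$ define a linear map of $\mathbb R^d\times\mathbb R^r$ to itself by
$$\mathbf S_\alpha(u,N)=\Big(\sum_jN_j\bar v_j-Au,\ \big((1-\alpha_j)N_j-\alpha_j\bar v_j'u\big)_{j\le r}\Big).$$
If all $\alpha_j<1$, it is invertible exactly when the symmetric matrix $\sum_j\frac{\alpha_j}{1-\alpha_j}\bar v_j\bar v_j'-A$ is. So it is invertible at the point $\alpha^0$ with $\alpha_j^0=\nu_j/(1+\nu_j)$.

The determinant of $\mathbf S_\alpha$ is affine in each single $\alpha_j$. An affine function that is nonzero at $\alpha_j^0$ has no root in at least one of the intervals $[0,\alpha_j^0]$ and $[\alpha_j^0,1]$. We can therefore move $\alpha_1,\dots,\alpha_r$ in turn to $0$ or $1$ while preserving invertibility. This gives a path of $r$ segments from $\alpha^0$ to a vertex $\alpha^*\in\{0,1\}^r$. By compactness there are $\delta,K_0>0$ such that $\|\mathbf S_\alpha^{-1}\|\le K_0$ whenever $\alpha$ is within $\delta$ of the path in the maximum norm.

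The set $\mathcal I=\{j:\alpha_j^*=1\}$ is not empty. Otherwise invertible symmetric matrices would connect $\bar H$ to the negative definite matrix $-A$.

*Step 3: thresholds.* Put $\rho=\min_j\min(\delta,1/\nu_j)/\|\bar v_j\|$. Choose positive integers $k_r,\dots,k_1$, in this order, so that
$$\rho k_l\ge1+2K_0\sum_{j>l}(k_j+1). \tag{6.4}$$
Attach thresholds to $\bar v_j$ as follows.

- If $j\in\mathcal I$, take $2k_j+1$ copies of $0$ and the numbers $\pm i/\nu_j$ for integers $i\ge1$.
- If $j\notin\mathcal I$, take the numbers $\pm i/\nu_j$ for integers $i>k_j$.

A *centered count* at $s\in\mathbb R$ is a sum over the thresholds $\tau\in[-|s|,|s|]$, with terms $\frac12$ for $\tau<s$, $-\frac12$ for $\tau>s$, and either of these for $\tau=s$. Every centered count $N_j$ for $\bar v_j$ at $s$ satisfies
$$N_js\ge0,\qquad|N_j-\nu_js|\le k_j+1. \tag{6.5}$$
If $j\in\mathcal I$, then $|N_j|\ge\max(\frac12,\nu_j|s|)$, and $|N_j|\ge k_j$ for $s\ne0$. If $j\notin\mathcal I$, then $|N_j|\le\nu_j|s|$, and $N_j=0$ for $\nu_j|s|\le k_j$.

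Fix $u$, let $N_j$ be any centered counts at $s_j=\bar v_j'u$, and put $V_0=\sum_jN_j\bar v_j-Au$. We claim that
$$\|V_0\|\ge(1+\|u\|)/(4K_0). \tag{6.6}$$
Set $\gamma_j=|N_j|/(|N_j|+|s_j|)$, with $0/0=0$. The properties just listed show that:

- $(1-\gamma_j)N_j=\gamma_js_j$;
- $\gamma_j$ lies between $\alpha_j^0$ and $\alpha_j^*$;
- $|\gamma_j-\alpha_j^*|\le\delta$ if $\|u\|\le\rho k_j$.

Suppose first that $\|u\|\le\rho k_j$ for all $j$. Then $\gamma$ is within $\delta$ of $\alpha^*$, and $\mathbf S_\gamma(u,N)=(V_0,0)$. Since $\mathcal I\ne\emptyset$,
$$K_0\|V_0\|\ge\|(u,N)\|\ge\max(\|u\|,\tfrac12),$$
which gives (6.6).

Otherwise let $l$ be the first index with $\|u\|>\rho k_l$. The point $\alpha=(\gamma_1,\dots,\gamma_l,\alpha^0_{l+1},\dots,\alpha^0_r)$ is within $\delta$ of the $l$-th segment. By (6.5) and (6.4),
$$\|u\|\le K_0\|\mathbf S_\alpha(u,N)\|\le K_0\|V_0\|+K_0\sum_{j>l}(k_j+1)\le K_0\|V_0\|+\|u\|/2 .$$
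As $\|u\|\ge1$, (6.6) follows again.

*Step 4: truncation.* Let $R$ differ from all thresholds. Take the pairs $(\bar v_j,\tau)$, where $\tau$ runs through the thresholds of $\bar v_j$ in $(-R,R)$. Let $b$ be $-\frac12$ times the sum of the first entries of all these pairs. Each $V\in\Gamma(u)$ then equals $\sum_jN_j\bar v_j+M_R(u)$, with $N_j$ a centered count at $T_R(\bar v_j'u)$. By (6.3) and (6.5),
$$\|V\|\ge\lambda_0\|u\|/2-\sum_j(k_j+1)\|\bar v_j\| .$$
This is at least $\lambda_0(1+\|u\|)/4$ outside a ball that does not depend on $R$. On that ball, for large $R$, we have $T_R(\bar v_j'u)=\bar v_j'u$ and $\|M_R(u)+Au\|\le1/(8K_0)$. There (6.6) gives $\|V\|\ge(1+\|u\|)/(8K_0)$. ∎

The next proof balances a probability of order $n^{-d/2}$ against $n^{d/2}$ locations, in the spirit of a Kac–Rice calculation.

**Proposition 6.4.** *For every $\epsilon>0$ there are a ball $U$ around $\theta_0$ and a number $R_0$ with the following property. Fix $R\ge R_0$ and an $R$-configuration. Let $E_\theta$ be the event that, for every $u$ with $\theta+u/n\in U$, there are $\tilde u$ and $V\in\Gamma(\tilde u)$ satisfying*
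$$\|\tilde u-u\|\le\epsilon,\qquad\|F_n(\theta+u/n)-V\|\le\epsilon(1+\|u\|). \tag{6.7}$$
*Then*
$$\liminf_n\Pr\big(E_\theta\text{ occurs for some }\theta\text{ with }\|\theta-\theta_0\|\le n^{-1/2}\big)>0 .$$

**Proof.** We may assume $\epsilon\le\lambda_0/2$. Put $\epsilon_1=\epsilon/10$. All estimates below are uniform in $\theta=(\beta,t)$ with $\|\theta-\theta_0\|\le n^{-1/2}$, and $u$ is always restricted by $\theta+u/n\in U$.

*Step 1: reduction to one location.* The elements of $\Gamma(u)$ are within a bounded distance of $Hu$. On $E_\theta$ we therefore have $\|F_n(\theta)\|\le K$ and $\|F_n(\theta+u/n)\|\ge\lambda_0\|u\|/2-K$. So the events belonging to two points more than $4K/(\lambda_0n)$ apart are disjoint. A ball of radius $n^{-1/2}$ contains at least $\kappa n^{d/2}$ points with this separation. It thus suffices to prove
$$\Pr(E_\theta)\ge\kappa n^{-d/2}\qquad\text{for large }n. \tag{6.8}$$

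*Step 2: choice of $U$.* Fix a closed ball $U_0\subset\Theta$ around $\theta_0$. By (S) there is a bounded set $X_0$ such that $G(xx'1_{X_0})$ is invertible and $g(y|x)$ is bounded below for $x\in X_0$ and $(x,y)$ in any strip of $U_0$.

Let $Q_\theta$ be the law of $(x,x'\beta+t\xi)$, where $x\sim G(\cdot|X_0)$ and $\xi$ is independent and uniform on $[-\frac12,\frac12]$. There is $\pi\in(0,1)$ with $P\ge\pi Q_\theta$ for all $\theta\in U_0$. Choose $U\subset U_0$ so small that $\|d\Psi-H\|\le\epsilon_1$ on $U$, and that $Q_\theta w_\vartheta=1$ for all $\theta,\vartheta\in U$.

*Step 3: the edge and the mean increments.* For a point $z$ put
$$\tau=n(|y-x'\beta|-t),\qquad v=(\operatorname{sgn}(y-x'\beta)\,x,\ 1).$$
Call $\mathcal E=\{|\tau|\le R\}$ the *edge*. For $z\in\mathcal E$, with $x$ and $u$ in bounded sets and $n$ large,
$$\psi_{\theta+u/n}(z)=1[\tau\le v'u]\,\big(v+O(1/n)\big). \tag{6.9}$$
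Under $nP$, on the upper and the lower part of the edge, $(x,\tau)$ has the bounded density $g(x'\beta\pm(t+\tau/n)\,|\,x)$ with respect to $G(dx)\,d\tau$. Hence the image of $nP|_{\mathcal E}$ under $(v,\tau)$ converges in total variation to $\mu(dv)\,d\tau$ on $\mathbb R^d\times[-R,R]$.

Let $\Delta_u=\psi_{\theta+u/n}-\psi_\theta$. By (6.9) and dominated convergence,
$$nP(\Delta_u1_{\mathcal E})\to\int T_R(v'u)\,v\,\mu(dv)$$
locally uniformly in $u$. Both sides are bounded by $CR$ for all $u$. Also $\|nP\Delta_u-Hu\|\le\epsilon_1\|u\|$ by the choice of $U$.

Now let $z_1^\circ,\dots,z_{n-J}^\circ$ be i.i.d. with law $P^\circ=P(\cdot|\mathcal E^c)$, and put $Y(u)=\sum_i\Delta_u(z_i^\circ)$. Since $P(\mathcal E)=O(1/n)$, we obtain, for large $n$,
$$\|\mathbb EY(u)-M_R(u)\|\le2\epsilon_1(1+\|u\|)\qquad\text{for all }u. \tag{6.10}$$

*Step 4: fluctuations of the increments.* If $\|u\|\le\rho$, the indicators $w_\theta$ and $w_{\theta+u/n}$ can differ only where $|\tau|\le2\rho\|x\|$. Therefore
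$$\|\Delta_u\|\le C\|x\|\big(1[|\tau|\le2\rho\|x\|]+\min(1,\rho\|x\|/n)\big).$$
For large $n$, the second moment of this envelope under $P^\circ$ is at most $C\rho\,\omega(\rho)/n$, where
$$\omega(\rho)=G\Big[\|x\|^3\big(1[2\rho\|x\|>R]+\min(1,\rho\|x\|/n)\big)\Big]$$
and $C$ does not depend on $R$. Applying Proposition 6.1 with $\rho=1,2,4,\dots$ gives
$$\mathbb E\sup_u\frac{\|Y(u)-\mathbb EY(u)\|}{1+\|u\|}\le C\sum_{l\ge0}2^{-l/2}\omega(2^l)^{1/2}. \tag{6.11}$$
By dominated convergence the right side tends to $0$ as $R,n\to\infty$. Choose $R_0$ so that it is at most $\epsilon_1/2$ for $R\ge R_0$ and large $n$.

*Step 5: the value at $\theta$.* For large $n$ we have $Q_\theta(\mathcal E)=0$, hence $P^\circ\ge\pi Q_\theta$. Generate each $z_i^\circ$ with probability $\pi$ from $Q_\theta$, in which case it is labelled a *core point*, and otherwise from $(P^\circ-\pi Q_\theta)/(1-\pi)$. Let $\mathcal G$ be generated by the labels and the non-core points.

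Put $X=\sum_i\psi_\theta(z_i^\circ)+(0,q/(c-1))$. Since $\Psi(\theta)=O(n^{-1/2})$, we have $\mathbb E\|X\|=O(\sqrt n)$. By (6.11) and the inequalities of Jensen and Markov, there is an event in $\mathcal G$ of probability at least $\frac14$ on which:

- there are at least $\pi n/2$ core points;
- $\|\mathbb E(X|\mathcal G)\|\le K\sqrt n$;
- $\|\mathbb E(Y(u)|\mathcal G)-\mathbb EY(u)\|\le\epsilon_1(1+\|u\|)$ for all $u$.

Condition on $\mathcal G$, within this event. Then $X-\mathbb E(X|\mathcal G)$ is a centered sum of independent copies of $(x\xi,(c\xi^2-1)/(c-1))$, with $(x,\xi)$ as in Step 2. This vector is bounded, and its law does not depend on $\theta$ or $n$. Any nonzero linear form of it is a nonconstant polynomial in $\xi$ for a set of $x$ of positive probability. So Proposition 6.2 applies, and $\|X-b\|\le\epsilon_1$ has conditional probability at least $\kappa n^{-d/2}$.

On core points, $\Delta_u=h_{\theta+u/n}-h_\theta$ is a quadratic polynomial in the bounded variable $z$, with coefficients $O(\|u\|/n)$. Hoeffding's inequality, applied to the finitely many monomials, shows that $\|Y(u)-\mathbb E(Y(u)|\mathcal G)\|\le\epsilon_1\|u\|$ for all $u$, except with conditional probability $Ce^{-\kappa n}$. This is negligible compared with $n^{-d/2}$. Together with (6.10), we find that with probability at least $\kappa n^{-d/2}$,
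$$\|X+Y(u)-b-M_R(u)\|\le4\epsilon_1(1+\|u\|)\qquad\text{for all }u. \tag{6.12}$$

*Step 6: the edge points.* Fix $\epsilon_2\in(0,1)$. Consider the event that exactly $J$ observations lie in $\mathcal E$, and that the $j$-th of them has $(v,\tau)$ within $\epsilon_2$ of $(v_j,\tau_j)$. Its probability is
$$\binom nJ(1-P(\mathcal E))^{n-J}\prod_jP\big(\mathcal E\cap\{\|(v,\tau)-(v_j,\tau_j)\|<\epsilon_2\}\big),$$
which is bounded away from $0$ by Step 3. Given this event, the other observations are i.i.d. with law $P^\circ$. So $F_n(\theta+u/n)$ is $X+Y(u)$ plus the contribution of the edge points. It remains to show that (6.12) now implies (6.7).

The edge contribution is bounded independently of $u$, $n$ and $\epsilon_2$. Hence (6.7) holds with $\tilde u=u$ for $\|u\|\ge K_1$, where $K_1$ does not depend on $\epsilon_2$.

For $\|u\|\le K_1$, let $e_j$ be the value of $1[\tau\le v'u]$ at the $j$-th edge point. If $\epsilon_2$ is small enough, then $e$ is compatible with some $\tilde u$ within $\epsilon_1/(1+C_\mu)$ of $u$. Indeed, otherwise let $\epsilon_2\to0$ along counterexamples with constant $e$ and convergent $u$; then $e$ is compatible with the limit, a contradiction. By (6.9), the edge contribution is within $\epsilon_1$ of $\sum_je_jv_j$ for small $\epsilon_2$ and large $n$. The total error in (6.7) is thus at most $6\epsilon_1(1+\|u\|)$. This proves (6.8). ∎

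### 6.6 Proof of Theorem 3.5

If $\theta_0$ is attractive, then $H$ is negative definite. So 1 implies 2 by Lemma 3.4. Theorem 3.1 shows that 2 implies 3, and 3 implies 4. The remaining implication follows from (3.3), so let $\theta_0$ be repulsive.

Take $\eta$ from Proposition 6.3, and apply Proposition 6.4 with $\epsilon=\min(\eta/4,1/2)$. Use a configuration from Proposition 6.3 with $R\ge R_0$. On $E_\theta$,
$$\|F_n(\theta+u/n)\|\ge\eta(1+\|u\|-\epsilon)-\epsilon(1+\|u\|)>0$$
throughout $U$. This is the first inequality of (3.3).

For the second, use the empty list and $b=0$. Choose $\epsilon$ small and then $R$ large. Since $M_R(u)\to-Au$, on $E_\theta$ we have
$$u'F_n(\theta+u/n)\le u'M_R(u)+(C_\mu+2)\epsilon<0\qquad\text{for }\|u\|=1 .$$
At each point of the sphere of radius $1/n$ around $\theta$, the minorant (6.1) therefore increases strictly in the inward direction. So no point of the sphere maximizes $L_n$ over the closed ball. The ball has positive depth, and by Lemma 2.2(a) it meets $\mathcal F_n$.

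Finally, each event in (3.3) occurs infinitely often with probability at least $\kappa$. Occurring infinitely often is invariant under finite permutations of the observations. By the Hewitt–Savage law, the probability is $1$. ∎

### 6.7 Proof of Theorem 4.1

Normal mixtures satisfy (S). They also satisfy
$$P\{|e'z|\le\epsilon\}\le C\epsilon\qquad\text{for all }\epsilon>0\text{ and all unit vectors }e\in\mathbb R^d, \tag{6.13}$$
because under each component $e'z$ is normal, possibly constant, with second moment bounded below.

For $\lambda\ge0$, let $\phi_\lambda(\xi)=e^{-\lambda\xi^2}/\int_0^1e^{-\lambda s^2}ds$. This is a density with respect to the uniform distribution on $[-1,1]$; write $\mathbb E_\lambda$ for its expectation. As $\lambda$ grows, $\mathbb E_\lambda\xi^2$ decreases strictly, and $\mathbb E_\lambda\log\phi_\lambda$ increases strictly from $0$. At $\lambda_c=ck/2$, equation (3.2) gives
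$$\mathbb E_{\lambda_c}\xi^2=\frac1c,\qquad\int_0^1e^{-\lambda_cs^2}ds=\frac{e^{-\lambda_c}}{1-k}.$$
Consequently, with $I=I(c)$,
$$\log\phi_{\lambda_c}(\xi)=I+\lambda_c(1/c-\xi^2),\qquad I=\mathbb E_{\lambda_c}\log\phi_{\lambda_c}>0. \tag{6.14}$$

**Part 1: a test function.** Fix $I_1\in(0,I)$ and define
$$\chi(\xi)=\big(I_1+\lambda_c(1/c-\xi^2)\big)1[|\xi|\le1],\qquad\bar\chi(\xi)=(\chi(\xi)+2\lambda_c\epsilon)\,1[|\xi|\le1-\epsilon].$$
By (6.14), $\int(e^\chi-1)\,d\xi<0$, and hence $\chi(1)<0$. For small $\epsilon>0$ we therefore have $\int(e^{\bar\chi}-1)\,d\xi<0$ and
$$\chi(\xi)\le\bar\chi(\xi^*)\qquad\text{if }|\xi-\xi^*|\le\epsilon\ \text{ or }\ \min(|\xi|,|\xi^*|)>1. \tag{6.15}$$
The even function $e^{\bar\chi}-1$ is nonnegative for $|\xi|\le\xi_0$ and nonpositive beyond, for some $\xi_0\in(0,1)$.

Write $\zeta=(x_1,\dots,x_p,y)$ and $\xi_\theta=(e'\zeta-r)/s$, with a unit vector $e\in\mathbb R^q$ and $s>0$. Let $g_e$ be the density of $e'\zeta$. There is $K$ such that every $g_e$ is convex on $[K,\infty)$ and on $(-\infty,-K]$. On $[-K-2,K+2]$ these densities are equicontinuous and uniformly bounded below.

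Call a strip *light* if $|r|-s\ge K$ or $s\le s_0$. If $s_0\in(0,1]$ is small enough, every light strip satisfies
$$P\big(e^{\bar\chi(\xi_\theta)}-1\big)=s\int_0^1\big(e^{\bar\chi(\xi)}-1\big)\big[g_e(r+s\xi)+g_e(r-s\xi)\big]d\xi\le0. \tag{6.16}$$
Indeed, if $|r|-s\ge K$, the bracket is nondecreasing in $\xi$ by convexity, and replacing it by its value at $\xi_0$ can only increase the integral. For the other light strips, the ratio of the bracket to $2g_e(r)$ is uniformly close to $1$.

If a strip is not light, then $[r-s,r+s]$ contains a subinterval of $[-K-1,K+1]$ of length $s_0$. Its parameter therefore lies in $\Theta_0=\{\theta:Pw_\theta\ge\pi_0\}$, for a fixed $\pi_0>0$.

**Part 2: strips that are not light.** By (6.13), the matrices $Pw_\theta zz'$, $\theta\in\Theta_0$, lie in a compact set of positive definite matrices. The value $f_P(\theta)\in\Theta$ is a continuous function of this matrix. So $f_P$ is continuous, and $f_P(\Theta_0)$ has compact closure in $\Theta$.

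By Proposition 6.1, $P_nw_\theta zz'\to Pw_\theta zz'$ uniformly in $\theta$, almost surely. Hence $\sup_{\Theta_0}\|f_n-f_P\|\to0$. Any sequence of points from $\mathcal F_n\cap\Theta_0$, with $n\to\infty$, thus has a subsequence converging to a point of $\mathcal F_P$. Consequently $\mathcal F_n\cap\Theta_0\subset W$ for large $n$.

If $\theta\in\mathcal F_P$, then $P\chi(\xi_\theta)=I_1Pw_\theta>0$. Since $\chi\le\bar\chi\le e^{\bar\chi}-1$, (6.16) shows that its strip is not light. Thus the closed set $\mathcal F_P$ is contained in $f_P(\Theta_0)$, and it is compact.

**Part 3: the upper bound.** Fix $b>q/I_1$. Let $N$ run through the powers of $2$, and consider $N/2<n\le N$. Almost surely, $\max_{i\le N}\|\zeta_i\|\le\log N$ for large $N$. The residuals of a sample LS-FPC sum to zero. A light one therefore has $|r|\le\log N$, and hence also $s\le\log N$.

First consider $s<1/N$. Within $\{\|\zeta\|\le\log N\}$, each such strip lies in one of $N^{O(1)}$ fixed sets of the form $\{|e'\zeta-r|\le3/N\}$. Each of these contains $m$ or more of the first $N$ observations with probability at most $C^m/m!$. For $m\ge b\log N$, this decreases faster than any power of $N$.

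Next consider $1/N\le s\le\log N$. Divide the range of $(e,r,s)$ into cells on which $\log s$, $r$ and $e$ vary by at most $\epsilon_1$, $\epsilon_1s$ and $\epsilon_1s/\log N$, respectively. Since $e$ ranges over a sphere of dimension $q-1$, this requires $N^{q+o(1)}$ cells. For small fixed $\epsilon_1$, the standardized residuals of two strips from one cell satisfy the condition in (6.15) at every $\zeta$ with $\|\zeta\|\le\log N$. In each cell containing a light strip, select one light strip as its representative.

A sample LS-FPC of size $m$ satisfies $\sum_{i\le n}w_\theta\xi_\theta^2(z_i)=(m-q)/c$. If it is light and its representative is $\theta^*$, then
$$\sum_{i\le n}\bar\chi(\xi_{\theta^*}(z_i))\ge\sum_{i\le n}\chi(\xi_\theta(z_i))\ge I_1m .$$
By (6.16), the exponential of the left side is a nonnegative supermartingale in $n$, starting at $1$. The probability that it ever reaches $N^{I_1b}$ is at most $N^{-I_1b}$. The union bound $N^{q-I_1b+o(1)}$ is summable over the powers of $2$.

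By the Borel–Cantelli lemma and Part 2, $\limsup s_n/\log n\le b$ almost surely. Let $b\downarrow q/I_1$ and $I_1\uparrow I$.

**Part 4: the lower bound.** This part uses the second moment method for truncated likelihood ratios, a standard device in detection theory (Ingster and Suslina 2003).

Fix $0<b<q/I$. Let $\gamma=\int g(0|x)\,G(dx)$ and $G_0(dx)=g(0|x)\,G(dx)/\gamma$. Choose $\delta\in(0,\frac12)$ small and $M$ large. With $\omega=G_0\{\|x\|\le M\}$, we can ensure that $G_0(xx'1[\|x\|\le M])$ is invertible and that
$$b\big(I+(1+3\delta)(1+\delta G_0\|x\|)-\omega+\delta\big)\le q(1-2\delta). \tag{6.17}$$
Choose $\lambda\in(0,\lambda_c)$ with $t_*:=(c\,\mathbb E_\lambda\xi^2)^{1/2}\in(1,1+\delta/2)$.

Put $m=b\log n$ and $t_n=m/(2\gamma n)$. Take $N=n^{q(1-\delta)+o(1)}$ vectors $\beta_i$ with $\|\beta_i\|\le1/\log n$ and mutual distances at least $n^{\delta-1}$. Define
$$\xi_i=(y-x'\beta_i)/t_n,\qquad S_i=\{|\xi_i|\le1+\delta\|x\|\},\qquad S_i^0=\{|\xi_i|\le1,\ \|x\|\le M\}.$$
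Under $(n/m)P$, the pair $(x,\xi_i)$ has the bounded density $g(x'\beta_i+t_n\xi\,|\,x)/(2\gamma)$ with respect to $G(dx)\,d\xi$. Uniformly in $i$, it follows that $(n/m)P(S_i)\to1+\delta G_0\|x\|$, and that on $S_i^0$ this measure converges in total variation to $\frac12G_0(dx)\,d\xi$.

For $i\ne j$, on $S_i\cap S_j\cap\{\|x\|\le\log n\}$ we have $|x'(\beta_i-\beta_j)|\le4t_n\log n$. By (6.13) and the boundedness of $g$,
$$nP(S_i\cap S_j)\le Cn^{-\delta}\log^4n+nG\{\|x\|>\log n\}=O(n^{-\delta/2}). \tag{6.18}$$

Let the observations arrive at the times of an independent Poisson process of rate $1$. Together with their times, they form a Poisson process with intensity $\mathrm{Leb}\otimes P$. Define $\rho_i$ to be

- $\phi_\lambda(\xi_i)$ on $[0,n]\times S_i^0$,
- $0$ on the rest of $[0,(1+3\delta)n]\times S_i$,
- $1$ elsewhere.

Let $\Pr_i$ be the Poisson law whose intensity is multiplied by $\rho_i$. Its likelihood ratio is $\Lambda_i=\exp(-\int(\rho_i-1))\prod\rho_i$, where the product runs over the points of the process. Call the observations in $[0,n]\times S_i^0$ the $i$-th *group*.

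Under $\Pr_i$, the sum of a fixed bounded function over this group deviates from its mean by a fixed multiple of $m$ with probability at most $2e^{-\kappa m}$, by Chernoff's bound. Apply this to $1$, $\log\phi_\lambda(\xi_i)$, $\xi_i^2$ and the entries of $xx'$ and $x\xi_i$. In the limiting law, $x$ and $\xi_i$ are independent, $\xi_i$ is symmetric, and $0\le\mathbb E_\lambda\log\phi_\lambda\le I$.

Put $\epsilon_0=\min(\delta/5,(t_*-1)/(M+1))$. For large $n$ we obtain events $A_i$ with $\Pr_i(A_i)\ge1-n^{-\kappa}$ on which:

1. the group has at least $(\omega-\delta)m$ members, and there are no other points in $[0,(1+3\delta)n]\times S_i$;
2. its covariates have full rank, and its LS fit and estimated half-width satisfy $\|\hat\beta-\beta_i\|\le\epsilon_0t_n$ and $|\hat t-t_*t_n|\le\epsilon_0t_n$;
3. $\Lambda_i\le n^{q(1-2\delta)}$, by (6.17).

On $A_i$, each member of the group has $|y-x'\hat\beta|\le(1+\epsilon_0M)t_n\le\hat t$. Each point outside $S_i$ has $|y-x'\hat\beta|>(1+\delta-\epsilon_0)t_n\ge\hat t$. So the group is an LS-FPC of the sample observed up to any time in $[n,(1+3\delta)n]$. Since $t_n\to0$, its parameter lies outside $W$ for large $n$.

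Let $Z=\sum_i\Lambda_i1_{A_i}$. Then $\mathbb EZ\ge N(1-n^{-\kappa})$. For $i\neq j$, (6.18) gives
$$\mathbb E\Lambda_i\Lambda_j=\exp\int(\rho_i-1)(\rho_j-1)=1+O(n^{-\delta/2}).$$
With property 3, this yields
$$\mathbb EZ^2\le Nn^{q(1-2\delta)}+N^2\big(1+O(n^{-\delta/2})\big).$$
By the Cauchy–Schwarz inequality, some $A_i$ occurs with probability $1-O(n^{-\kappa})$.

Nothing in this construction requires $n$ to be an integer. Apply the Borel–Cantelli lemma along $n_l=(1+\delta/2)^l$. The intervals $[(1+\delta)n_l,(1+2\delta)n_l]$ cover all large sample sizes. By the strong law, for large $l$ all sample sizes in the $l$-th interval are reached at times in $[n_l,(1+3\delta)n_l]$. Hence $\liminf s_n/\log n\ge(\omega-\delta)b$ almost surely. Let $\delta\to0$, $M\to\infty$ and $b\uparrow q/I$. ∎

### 6.8 Proof of Corollary 4.2

Let $\eta$ denote the vector of mixture parameters. The map $(\theta,\eta)\mapsto P_\eta\psi_\theta$ is smooth, as the substitution $y=x'\beta+t\xi$ shows. Consider one of its zeros.

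The coordinates of $h_\theta$ are quadratic polynomials in $z$. For small $u\in\mathbb R^d$, the probability measure proportional to $e^{u'h_\theta}P_\eta$ is therefore a normal mixture with the same number of components, and its parameters depend smoothly on $u$. The derivative at $u=0$ of the expectation of $\psi_\theta$ under this measure is $P_\eta w_\theta h_\theta h_\theta'$, which is positive definite. So $0$ is a regular value of the joint map.

By the parametric transversality theorem (Guillemin and Pollack 1974, Chapter 2), $0$ is a regular value of $\theta\mapsto P_\eta\psi_\theta$ for almost every $\eta$. For these $\eta$, all points of $\mathcal F_P$ are nondegenerate and hence isolated. As $\mathcal F_P$ is compact, it is finite.

Statement (a) and its failure for $b<q/I(c)$ follow from Theorem 4.1. Since $D_n\to0$, the sample LS-FPCs in a compact neighborhood of any $\theta_0\in\mathcal F_P$ eventually have size of order $n$, and so they belong to $\mathcal F_n^*$. Statements (b) and (c) now follow from Theorem 3.5. ∎
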